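\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Kinf}{\mathcal{K}_{\inf}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Optimal regret for non-parametric bandits\\without per-arm statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In stochastic bandits with $K$ arms and rewards in $[0,1]$, the standard asymptotically optimal
policies store the empirical distribution of every arm. With a constant number of memory words,
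the known regret bounds exceed the usual rate $\sum_a \log T/\Delta_a$ by a factor that grows as
the smallest gap shrinks, and such a loss was conjectured to be necessary \cite{liau}.
We disprove this conjecture. We give an anytime policy that uses a constant number of words in
total and a constant number of operations per round. Its regret is $O(\sum_a \log T/\Delta_a)$ at
every horizon, and it matches the Burnetas--Katehakis lower bound with the exact constant.
If the horizon is known, a variant keeps both guarantees and also has the minimax regret
$O(\sqrt{KT})$. These policies discard what they have learned about an arm as soon as they leave
it. They remain optimal because an optimal arm can be missed for a long time only if many
successive tests fail, and the failure probabilities multiply without being stored.
\end{abstract}

\section{Introduction}

The design of bandit policies with optimal regret has been studied for four decades.
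A learner faces $K\ge2$ unknown distributions $\nu_1,\dots,\nu_K$ on $[0,1]$, with means $\mu_a$.
At each round it pulls one arm and observes an independent reward from that arm. Its regret after
$T$ rounds is
\begin{equation*}
  R_T=\sum_{a=1}^K\Delta_a\,\E[N_a(T)],
  \qquad \Delta_a=\mu^*-\mu_a,\qquad \mu^*=\max_a\mu_a,
\end{equation*}
where $N_a(T)$ counts the pulls of arm $a$. Throughout, $C$ denotes a universal constant whose
value may change from line to line. Three guarantees serve as benchmarks. The first is the
gap-dependent bound of UCB \cite{auer},
\begin{equation}\label{eq:gap}
  R_T\le C H\log T \quad\text{for } T\ge2,
  \qquad\text{where}\quad H=\sum_{a:\Delta_a>0}\frac1{\Delta_a}.
\end{equation}
The second is asymptotic optimality: whenever $\mu^*<1$ and $\Delta_a>0$,
\begin{equation}\label{eq:asymp}
  \limsup_{T\to\infty}\frac{\E[N_a(T)]}{\log T}\le\frac1{\Kinf(\nu_a,\mu^*)},
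\end{equation}
where $\Kinf(\nu,y)$ is the infimum of $\mathrm{KL}(\nu,\nu')$ over the distributions $\nu'$ on
$[0,1]$ with mean larger than $y$. No policy with subpolynomial regret on all instances has a
better constant \cite{lai,burnetas}. The third is the minimax rate \cite{acfs,moss},
\begin{equation}\label{eq:minimax}
  R_T\le C\sqrt{KT}.
\end{equation}
The policies known to meet any of these benchmarks keep statistics on each arm.
For~\eqref{eq:asymp} the natural statistic is the whole sample, since $\Kinf$ depends on the whole
distribution. We ask what remains possible when almost nothing can be stored.

\begin{definition}\label{def:space}
A policy runs in \emph{constant space and time} if, during the first $T$ rounds, it stores $O(1)$
words of $O(\log(KT))$ bits and performs $O(1)$ operations per round, with universal constants.
The operations are integer arithmetic, comparisons, shifts, computing the binary length of a word,
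drawing a uniform integer in a given range, and reading the current reward rounded to a word.
\end{definition}

\paragraph{Related works.}
Asymptotic optimality for general bounded rewards is achieved by DMED and IMED \cite{ht10,ht15},
non-parametric Thompson sampling \cite{riou} and KL-UCB-switch \cite{switch}. The last one also
satisfies~\eqref{eq:minimax}. All of them store the observed rewards. Rounding the rewards to a
fixed grid saves memory but changes the constant in~\eqref{eq:asymp}. Baudry, Pesquerel, Degenne
and Maillard \cite{baudry} studied how to avoid these costs. Their policies OMED and OIMED estimate
$\Kinf$ with an online portfolio algorithm and do not store the rewards. Their memory still grows
with $K$, and their optimality is proved under an additional assumption, which bounds the regret
of the portfolio algorithm from below. For Gaussian rewards, Ada-UCB \cite{lattimore} meets the
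analogues of the three benchmarks with $O(K)$ stored numbers.

Constant space was considered by Liau, Price, Song and Yang \cite{liau}. By sweeping over the arms
with increasing precision, they obtain a regret of order
$\sum_{a:\Delta_a>0}\Delta_a^{-1}\log(2\Delta_a/\Delta)\log T$, where $\Delta$ is the smallest
positive gap. They reduce the loss with respect to~\eqref{eq:gap} to a factor
$\log(1/\Delta)/\log\log(1/\Delta)$, and conjecture that constant space does not allow better.
Later work on bounded arm memory and streaming bandits \cite{chaudhuri,agarwal,he} reaches
$\sqrt{KT}$ up to logarithmic factors, and proves lower bounds when the number of passes over the
arms is limited. For the different task of finding a near-optimal arm, one pass and one stored arm
are enough for the optimal sample complexity \cite{assadi,jin}.

\paragraph{Our contribution.}
We construct a policy in constant space and time that satisfies~\eqref{eq:gap}
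and~\eqref{eq:asymp} without knowing $T$ (Theorem~\ref{th:anytime}). The first property disproves
the conjecture of \cite{liau}. The second gives, with no additional assumption, the combination of
optimality and low cost sought in \cite{baudry}, and the number of words does not even depend
on~$K$. When $T$ is known we obtain the three benchmarks at once (Theorem~\ref{th:horizon}).

A policy that forgets must test each poor arm many times. It cannot afford error probability $1/T$
in each test, because one such test already uses all the pulls allowed by~\eqref{eq:asymp}. Our
tests are much weaker: none has a nominal level below a negative power of $\log T$. We choose the
levels so that their product is about $1/T$, and we show that this product controls the risk of
keeping a poor arm. The costs of the tests then add up to the optimal amount, provided that each
test has the optimal constant. For this we use the following dual formula, due to Honda and
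Takemura \cite{ht10} (see also \cite{switch}).

\begin{proposition}\label{prop:dual}
For every distribution $\nu$ on $[0,1]$ and every $y\in(0,1)$,
\begin{equation*}
  \Kinf(\nu,y)=\max_{0\le w\le 1/(1-y)}\E_{X\sim\nu}\log\big(1+w(y-X)\big).
\end{equation*}
\end{proposition}

Several ingredients come from earlier work. The sweeps are those of \cite{liau}. Keeping a
champion, and replacing it only after a verification whose length grows logarithmically, follows
\cite{assadi,jin}. In \cite{jin}, randomization is already used to make long comparisons rare.
The reading of Proposition~\ref{prop:dual} as a betting or portfolio problem appears in
\cite{agrawal,baudry,waudby}.

\paragraph{Outline.}
Section~\ref{sec:test} describes the test applied to a single arm. Section~\ref{sec:algo} presents
the policy, its variant for a known horizon and a matching bound on the memory.
Section~\ref{sec:appli} treats two particular settings. All proofs are gathered in
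Section~\ref{sec:proofs}.

\section{A sequential test in constant space}\label{sec:test}

The test pulls one arm until it can reject the hypothesis that its mean exceeds a threshold
$\theta>0$. It has two further parameters: a precision $\eps=2^{-p}$, with $p\ge1$ an integer, and
a power of two $r\ge2$. We set
\begin{equation*}
  \delta=\frac1{16r^2},\qquad
  b_i=\Big\lceil\log_2\frac{8(1+|i-p|)^2}{\delta}\Big\rceil\quad(i\ge0),
\end{equation*}
and we let $\eta$ be the largest power of two not exceeding $\frac14(\log_2r)^{-1/4}$. A reward $X$
is read as $\tilde X\in[0,1]$, its value rounded up to a multiple of $\eps/8$.

\begin{algorithm}[ht]
\caption{$\textsc{Test}(\theta,\eps,r)$}\label{alg:test}
\begin{algorithmic}[1]
\State If $\theta\ge1$, reject without pulling the arm
\State $U\gets0$, \ $W\gets1$, \ $\lambda\gets1/2$
\For{$s=1,2,\dots$}
\State Pull the arm, set $U\gets U+\tilde X$ and $Y\gets(\theta-\tilde X)/(1-\theta)$
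\State $W\gets W(1+\lambda Y)$, rounded down in floating point with relative error at most $\eta$
\State $\lambda\gets\lambda+\eta^3Y/(1+\lambda Y)$, clipped to $[\eta,1-\eta]$, then rounded down to a multiple of $\eta^4$
\State Reject if $W\ge2/\delta$\label{line:bet}
\State Reject if $s=4^i$ for an integer $i$ and $s\theta-U\ge\sqrt{sb_i}$\label{line:lil}
\EndFor
\end{algorithmic}
\end{algorithm}

Line~\ref{line:bet} is a test by betting, whose bet is learned by online gradient ascent
\cite{zinkevich}. It provides the exact constant. Line~\ref{line:lil} is an iterated-logarithm
boundary \cite{darling}, made tightest near $s=\eps^{-2}$. It provides bounds that are uniform over
the distributions.

\begin{proposition}\label{prop:test}
Let $\tau$ be the number of pulls after which Algorithm~\ref{alg:test} rejects arm $a$.
\begin{enumerate}
\item[(i)] If $\mu_a>\theta$, then $\Pb(\tau<\infty)\le\delta$.
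\item[(ii)] If $\theta-\mu_a\ge\gamma$ with $\eps/2\le\gamma\le1$, then
\begin{equation*}
  (\E\tau^2)^{1/2}\le \frac{CL}{\gamma^2},
  \qquad\text{where}\quad L=\log_2r+\log_2\log_2\frac{8\gamma}{\eps}.
\end{equation*}
\item[(iii)] Let $\mu^*<1$, $\Delta_a>0$ and $0<\kappa<\Kinf(\nu_a,\mu^*)$. There exist
$x\in(0,\Delta_a/2]$ and $r^\circ\ge2$, depending only on $\nu_a$, $\mu^*$ and $\kappa$, such that
$\E\tau\le(2\log r)/\kappa$ whenever $r\ge r^\circ$ and $\theta\ge\mu^*-x+\eps$.
\end{enumerate}
\end{proposition}

The proof is in Section~\ref{sec:proof-test}.

\section{The Audited Sweeps algorithm}\label{sec:algo}

A \emph{schedule} is a sequence of powers of two $r_1,r_2,\ldots\ge2$. It defines
\begin{equation*}
  \eps_0=1,\qquad \eps_j=\eps_{j-1}/r_j,\qquad n_j=\eps_j^{-2}.
\end{equation*}
The policy holds one arm $c$, the \emph{champion}, and an estimate $m$ of its mean. In sweep $j$,
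each arm in turn is tested against the threshold $m+\eps_j$. A test that lasts long may be
interrupted at random, and the arm is then \emph{audited}. The call $\textsc{Audit}(a,k)$ pulls arm
$a$ exactly $n_jh(k)$ times, where
\begin{equation*}
  h(k)=64\lceil\log_2(k+1)\rceil,
\end{equation*}
and returns the average of these new rewards, each rounded up to a multiple of $\eps_j/8$.
The test of an arm together with its possible audit is called its \emph{trial}.

\begin{algorithm}[ht]
\caption{Audited Sweeps}\label{alg:main}
\begin{algorithmic}[1]
\Require A schedule $(r_j)$
\State $c\gets1$
\For{$j=1,2,\dots$}
\State $k\gets1$, \ $m\gets\textsc{Audit}(c,1)$
\For{$a=1,\dots,K$}
\State If $m+\eps_j\ge1$, end the sweep (the remaining arms count as rejected)
\State Run $\textsc{Test}(m+\eps_j,\eps_j,r_j)$ on arm $a$. After each block of $n_j$ pulls without rejection,
\Statex \hspace{3em}interrupt the test with probability $1/h(k+1)$
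\If{the test was interrupted}
\State $k\gets k+1$, \ $m'\gets\textsc{Audit}(a,k)$
\State If $m'>m$, set $(c,m)\gets(a,m')$
\EndIf
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Audits become longer as their number grows, so that the largest estimation error of a sweep stays
of order $\eps_j$ for every $K$. They become rarer in the same proportion, so that on average an
arm is never pulled more in its audit than in its test. Our basic schedule is
\begin{equation}\label{eq:rho}
  \rho_j=2^{1+\lfloor\log_{16}j\rfloor},\qquad\text{which satisfies}\quad j^{1/4}<\rho_j\le2j^{1/4}.
\end{equation}

\begin{theorem}\label{th:anytime}
Algorithm~\ref{alg:main} with $r_j=\rho_j$ runs in constant space and time. For all distributions
$\nu_1,\dots,\nu_K$ on $[0,1]$, all $T\ge2$ and all $d\ge0$, it satisfies
\begin{equation}\label{eq:main}
  R_T\le Td+C\sum_{a:\Delta_a>d}\frac{\log T}{\Delta_a}.
\end{equation}
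Moreover, it is asymptotically optimal in the sense of~\eqref{eq:asymp}.
\end{theorem}

The proof is in Section~\ref{sec:proof-anytime}. Taking $d=0$ gives~\eqref{eq:gap}, and taking
$d=\sqrt{K\log T/T}$ gives $R_T\le C\sqrt{KT\log T}$. Several arms are allowed to be optimal.

\begin{remark}
When $\log T$ is much larger than $K$, a word could hold a few bits about every arm.
Algorithm~\ref{alg:main} does not exploit this. Apart from the position in the schedule, the only
information passed from one sweep to the next is the index of the champion.
\end{remark}

\subsection{Known horizon}\label{sec:horizon}

The minimax rate calls for ratios $r_j$ that are bounded when $\eps_j$ is close to $\sqrt{K/T}$.
We therefore run the schedule~\eqref{eq:rho} backwards. If $T\le K$, we just pull $T$ distinct
arms. Otherwise, let $P\ge1$ be the least integer with $4^P\ge T/K$, let $J$ be the least integer
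with $\rho_1\cdots\rho_J\ge2^P$, and set
\begin{equation}\label{eq:reversed}
  r_1=\frac{2^P}{\rho_1\cdots\rho_{J-1}}\in[2,\rho_J],\qquad r_j=\rho_{J+1-j}\quad(2\le j\le J).
\end{equation}
Then $T/K\le n_J<4T/K$. The integers $P$, $J$ and $r_1$ are computed before the first round.
We call \textsc{Commit} the policy that performs these $J$ sweeps and then always pulls the
champion. It meets the three benchmarks when $K\le\log T$. For larger $K$ we combine it with the
anytime policy.

\begin{algorithm}[ht]
\caption{Audited Sweeps with a known horizon $T>K$}\label{alg:horizon}
\begin{algorithmic}[1]
\State If $K\le\log T$, run \textsc{Commit} until the end
\State Perform the $J$ sweeps~\eqref{eq:reversed}, then set $\bar m\gets\textsc{Audit}(c,K)-\eps_J/4$, using precision $\eps_J$\label{line:stage1}
\State Run the policy of Theorem~\ref{th:anytime} from scratch, and maintain the sum $Q$ of $\bar m-\tilde X$ over its rounds, where $\tilde X$ is the reward rounded up to a multiple of $\eps_J/8$\label{line:stage2}
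\State As soon as $Q\ge K/\eps_J$, abandon this policy and run \textsc{Commit} from scratch\label{line:stage3}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:horizon}
This policy runs in constant space and time. For all distributions $\nu_1,\dots,\nu_K$ on $[0,1]$
and all $T\ge2$, it satisfies
\begin{equation*}
  R_T\le C\min\big\{H\log T,\ \sqrt{KT}\big\}.
\end{equation*}
Moreover, the family of these policies, indexed by $T$, satisfies~\eqref{eq:asymp}.
\end{theorem}

The proof is in Section~\ref{sec:proof-horizon}. Table~\ref{tab:compare} places the two theorems
among earlier results.

\begin{table}[ht]
\centering\small
\begin{tabular}{lcccc}
\toprule
 & words stored & gap bound \eqref{eq:gap} & constant \eqref{eq:asymp} & minimax \eqref{eq:minimax}\\
\midrule
UCB \cite{auer} & $O(K)$ & yes & -- & --\\
MOSS \cite{moss} & $O(K)$ & -- & -- & yes\\
KL-UCB-switch \cite{switch} & all rewards & -- & yes & yes\\
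OMED, OIMED \cite{baudry} & grows with $K$ & -- & conditional & --\\
Liau et al.\ \cite{liau} & $O(1)$ & up to $\frac{\log(1/\Delta)}{\log\log(1/\Delta)}$ & -- & --\\
\midrule
Theorem~\ref{th:anytime} (anytime) & $O(1)$ & yes & yes & up to $\sqrt{\log T}$\\
Theorem~\ref{th:horizon} (known $T$) & $O(1)$ & yes & yes & yes\\
\bottomrule
\end{tabular}
\caption{Guarantees for rewards in $[0,1]$. A dash means that the cited work does not establish
the benchmark.}\label{tab:compare}
\end{table}

\subsection{About the size of the memory}

Say that a policy has $M$ states if it starts in a fixed state, pulls an arm determined by its
state, and draws its next state from a law that depends only on the current state and reward. In
particular it has no external clock. Over $T$ rounds, our policies have $(KT)^{O(1)}$ states. The
following bound is a finite-horizon form of an argument of Cover and Hellman \cite{cover}. It is
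proved in Section~\ref{sec:proof-memory}.

\begin{proposition}\label{prop:memory}
For every policy with $M$ states and every $T\ge4$, there is an instance on which
$R_T\ge T/(120M)$.
\end{proposition}

Also, a policy with $M<K$ never pulls some arm, so its worst-case regret is $T$. Hence a
worst-case regret of at most $C\sqrt{KT\log T}<T$ requires $\Omega(\log(KT))$ bits in this model.
The memory in both theorems is optimal up to a constant factor.

\section{Applications to Bernoulli and streaming bandits}\label{sec:appli}

\subsection{Bernoulli rewards}
For a Bernoulli distribution, $\Kinf(\nu_a,\mu^*)$ is the binary relative entropy
$\mathrm{kl}(\mu_a,\mu^*)$. Theorem~\ref{th:anytime} and the lower bound of \cite{lai} thus give,
for $\mu^*<1$,
\begin{equation*}
  \lim_{T\to\infty}\frac{R_T}{\log T}=\sum_{a:\Delta_a>0}\frac{\Delta_a}{\mathrm{kl}(\mu_a,\mu^*)}.
\end{equation*}
The Lai--Robbins constant is therefore attainable without a table of successes and failures.

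\subsection{Streaming bandits}
In the multi-pass model of \cite{agarwal,he}, the arms arrive in a stream and only the stored arms
can be pulled. Our policies store two arms, the champion and the arm on trial, and one sweep is one
pass. The proofs allow a different fixed order of the arms in each sweep. By~\eqref{eq:J} below,
both theorems hold in this model with $O(\log T/\log\log T)$ passes.

\section{Conclusion}

For bounded stochastic bandits, a constant number of words is enough for the gap-dependent rate,
the exact asymptotic constant and, when the horizon is known, the minimax rate. We have not
optimized the universal constants, and our bound on the lower-order term in~\eqref{eq:asymp}
vanishes slowly, so we make no claim about practical performance. We do not know whether the three
benchmarks can be met in constant space without knowing the horizon, or by a deterministic policy.

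\section{Proofs}\label{sec:proofs}

We first analyze the test. We then study the champion and the cost of a trial for an arbitrary
schedule, and deduce three bounds on a sequence of sweeps, from which both theorems follow.

\subsection{Proof of Proposition~\ref{prop:test}}\label{sec:proof-test}

We may assume $\theta<1$: this is automatic in (i), and otherwise $\tau=0$. Let
$\tilde\mu\in[\mu_a,\mu_a+\eps/8]$ be the mean of $\tilde X$. We write $U_s,W_s$ for the values
after $s$ pulls and $\lambda_s$ for the bet used at pull $s$, and we continue the recursions beyond
$\tau$.

\paragraph{Part (i).}
Here $Y_s\ge-1$ and $\E Y_s\le0$. As $\lambda_s$ is predictable and $W$ is rounded down, $(W_s)$ is
a nonnegative supermartingale. By Ville's inequality it reaches $2/\delta$ with probability at most
$\delta/2$. By Hoeffding's inequality, Line~\ref{line:lil} rejects with probability at most
\begin{equation*}
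  \sum_{i\ge0}e^{-2b_i}\le\sum_{i\in\mathbb Z}\frac{\delta}{8(1+|i-p|)^2}\le\frac\delta2.
\end{equation*}

\paragraph{Part (ii).}
Put $v_i=4^i\gamma^2$, so that $i-p=\log_4v_i-\log_2(\gamma/\eps)$. Since $\gamma\ge\eps/2$, for
$v_i\ge1$ we have $1+|i-p|\le(1+\log_4v_i)\log_2(8\gamma/\eps)$, and therefore
\begin{equation*}
  b_i\le8+2L+2\log_2(1+\log_4v_i).
\end{equation*}
As $L\ge2$, there is a universal $C_0\ge1$ such that $b_i\le v_i/16$ whenever $v_i\ge C_0L$.
Let $i_0$ be the first index with $v_i\ge C_0L$. Since $v_0\le1$, we have
$4^{i_0}\le4C_0L/\gamma^2$.

Let $i\ge i_0$ and $s=4^i$. If $\tau>s$, then $s\theta-U_s<s\gamma/4$. Because
$\theta-\tilde\mu\ge3\gamma/4$, this forces $U_s-s\tilde\mu>s\gamma/2$, which has probability at
most $e^{-v_i/2}$. Thus
\begin{equation*}
  \E\tau^2\le16^{i_0}+\sum_{i\ge i_0}16^{i+1}e^{-v_i/2}
  =16^{i_0}+\frac{16}{\gamma^4}\sum_{i\ge i_0}v_i^2e^{-v_i/2}\le\frac{CL^2}{\gamma^4}.
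\end{equation*}

\paragraph{Part (iii).}
We first compare $W_s$ with the wealth of a constant bet. Let $g_s=Y_s/(1+\lambda_sY_s)$. Since
$Y_s\ge-1$ and $\lambda_s\in[\eta,1-\eta]$, we have $|g_s|\le1/\eta$. Fix $u\in[\eta,1-\eta]$.
Clipping does not increase the distance to $u$, and rounding adds at most $2\eta^4$ to its square.
Hence
\begin{equation*}
  (\lambda_{s+1}-u)^2\le(\lambda_s-u)^2+2\eta^3g_s(\lambda_s-u)+3\eta^4,
\end{equation*}
and by concavity,
\begin{equation*}
  \log\frac{1+uY_s}{1+\lambda_sY_s}\le g_s(u-\lambda_s)
  \le\frac{(\lambda_s-u)^2-(\lambda_{s+1}-u)^2}{2\eta^3}+\frac{3\eta}2.
\end{equation*}
For $v\in[0,1]$, the choice $u=(1-2\eta)v+\eta$ gives $1+uY_s\ge(1-2\eta)(1+vY_s)$. As
$\eta\le1/4$, we have $-\log(1-2\eta)\le3\eta$, and each rounding of $W$ decreases $\log W$ by at
most $3\eta/2$. Summing, we get for all $v\in[0,1]$ and all $s$
\begin{equation}\label{eq:wealth}
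  \log W_s\ge\sum_{i=1}^s\big(\log(1+vY_i)-6\eta\big)-\frac1{2\eta^3}.
\end{equation}

Now fix $\kappa'\in(\kappa,\Kinf(\nu_a,\mu^*))$. By Proposition~\ref{prop:dual}, some $w$ satisfies
$\E\log(1+w(\mu^*-X))>\kappa'$. Multiplying $w$ by $t\in(0,1)$ decreases this expectation by at
most $\log(1/t)$, so we can take $w<1/(1-\mu^*)$. By continuity there is $x\in(0,\Delta_a/2]$ such
that $w(1-\mu^*+x)<1$ and such that the bounded variable
\begin{equation*}
  Z=\log\big(1+w(\mu^*-x-X)\big)
\end{equation*}
has mean larger than $\kappa'$.

Let $\theta\ge\mu^*-x+\eps$. Then $v=w(1-\theta)$ belongs to $[0,1]$, and
$\log(1+vY_i)=\log(1+w(\theta-\tilde X_i))\ge Z_i$. By~\eqref{eq:wealth}, for every $s<\tau$,
\begin{equation*}
  \sum_{i=1}^s(Z_i-6\eta)<\log(32r^2)+\frac1{2\eta^3}.
\end{equation*}
For large $r$ we have $\E Z-6\eta\ge\kappa'$. Wald's identity at time $\min(\tau,s)$, followed by
$s\to\infty$, then gives
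\begin{equation*}
  \kappa'\,\E\tau\le\log(32r^2)+\frac1{2\eta^3}+\|Z\|_\infty .
\end{equation*}
Since $\eta^{-3}\le C(\log r)^{3/4}$ and $\kappa'>\kappa$, the claim holds for all large enough
$r$. \qed

\subsection{Preliminaries for the proofs}

We consider $J$ complete sweeps of Algorithm~\ref{alg:main}, with no time limit, and from now on we
write $r=\max_{j\le J}r_j$. Each sweep ends almost surely, thanks to the random interruptions. The
\emph{error} of an audit is the absolute difference between its result and the mean of the audited
arm. An audit of sweep $j$ is \emph{accurate} if its error is at most $\eps_j/4$. We denote by
$\xi_j$ the largest error in sweep $j$, and by $\|\cdot\|_q$ the $L^q$ norm.

\begin{lemma}\label{lem:audit}
Conditionally on the past, for every $u\ge1$, an audit with index $k$ in sweep $j$ has error larger
than $u\eps_j/4$ with probability at most $2\exp(-2u^2\lceil\log_2(k+1)\rceil)$. Consequently,
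$\|\xi_j\|_3\le C\eps_j$. Moreover, at the start of any trial or audit, the conditional expected
number of inaccurate audits in the rest of the sweep is at most $1/2$.
\end{lemma}

\begin{proof}
Rounding moves the mean by at most $\eps_j/8$, so the first claim is Hoeffding's inequality for
$n_jh(k)$ samples and a deviation $u\eps_j/8$. Exactly $2^{l-1}$ indices $k$ satisfy
$\lceil\log_2(k+1)\rceil=l$. The sum of the bounds over $k\ge1$ is therefore
$\sum_{l\ge1}2^le^{-2u^2l}\le3e^{-2u^2}$. This bounds $\Pb(\xi_j>u\eps_j/4)$, and it is smaller
than $1/2$ for $u=1$.
\end{proof}

Let $D_j$ be the gap of the champion at the end of sweep $j$, with $D_0=\Delta_1\le1$. Let $G_j$ be
$D_{j-1}$ plus the error of the opening audit of sweep $j$. The variable $G_j$ is determined before
the first trial of the sweep. Since $m$ never decreases within a sweep,
\begin{equation}\label{eq:m}
  m\ge\mu^*-G_j\quad\text{after the opening audit of sweep } j.
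\end{equation}

\begin{lemma}\label{lem:champion}
For $1\le j\le J$ we have $\|D_j\|_2\le C\eps_j$ and $\|G_j\|_2\le C\eps_{j-1}$. Moreover, for every
$x>0$,
\begin{equation}\label{eq:sum}
  \sum_{j=1}^Jn_j\log\Big(r+\frac x{\eps_j}\Big)\,\Pb(G_j>x)\le\frac{Cr^3}{x^2}.
\end{equation}
\end{lemma}

\begin{proof}
Fix an optimal arm. Let $B_j$ be the indicator that it is rejected in sweep $j$ at a threshold
$\theta<\mu^*$. By Proposition~\ref{prop:test}(i), given the first $j-1$ sweeps, $B_j=1$ has
probability at most $1/(16r_j^2)$.

Consider the final value of $m$ in sweep $j$. It is the result of an audit of the final champion,
so $D_j\le\mu^*-m+\xi_j$. We always have $\mu^*-m\le D_{j-1}+\xi_j$, by~\eqref{eq:m}. If $B_j=0$,
then either the optimal arm was audited, and $\mu^*-m\le\xi_j$, or it was rejected at a threshold
at least $\mu^*$, and $\mu^*-m\le\eps_j$. In all cases,
\begin{equation*}
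  D_j\le B_jD_{j-1}+\eps_j+2\xi_j .
\end{equation*}
Take $q=2+1/\log_2r\in(2,3]$, so that $r_j^{q-2}\le2$. Minkowski's inequality and
Lemma~\ref{lem:audit} give
\begin{equation*}
  \frac{\|D_j\|_q}{\eps_j}\le\Big(\frac{r_j^{q-2}}{16}\Big)^{1/q}\,\frac{\|D_{j-1}\|_q}{\eps_{j-1}}+C
  \le\frac12\,\frac{\|D_{j-1}\|_q}{\eps_{j-1}}+C .
\end{equation*}
Hence $\|D_j\|_q\le C\eps_j$, and $\|G_j\|_q\le\|D_{j-1}\|_q+\|\xi_j\|_q\le C\eps_{j-1}$.

For~\eqref{eq:sum}, put $z_j=x/\eps_{j-1}$. Then $n_j\le r^2z_j^2/x^2$, the logarithm is at most
$\log(r(1+z_j))$, and $\Pb(G_j>x)\le\min(1,Cz_j^{-q})$. Each interval $[2^i,2^{i+1})$ contains at
most one $z_j$. The left side of~\eqref{eq:sum} is thus at most
\begin{equation*}
  \frac{Cr^2}{x^2}\Big(\sum_{i<0}4^i\log r+\sum_{i\ge0}(\log r+i+2)\,2^{-i/\log_2r}\Big)
  \le\frac{Cr^2\log^2r}{x^2}\le\frac{Cr^3}{x^2}.\qedhere
\end{equation*}
\end{proof}

We turn to the trial of arm $a$ in sweep $j$. We write $\E'$ and $\Pb'$ for conditioning on the
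past at the start of this trial. Let $N_{a,j}$ be its number of pulls, $A_a$ the event that it ends
with an audit, and $k_a\le K+1$ the index that this audit would have. Let $\tau$ be the rejection
time that the test would have without interruptions. With $m$ taken at the start of the trial, we
say that the arm is
\begin{itemize}
\item \emph{far} if $G_j\le\Delta_a/2$,
\item \emph{high} if $\mu_a>m+\eps_j/2$,
\item \emph{low} if it is neither far nor high.
\end{itemize}
By~\eqref{eq:m}, a high arm has $\Delta_a<G_j$, so it is not far. Let $\mathcal S_j$ be the set of
high arms whose trial ends with an accurate audit.

\begin{lemma}\label{lem:trial}
We have
\begin{align}
  \E'N_{a,j}&\le\E'\tau+\E'\big[\tau\ind{\tau>n_j}\big],\label{eq:trial1}\\
  \E'N_{a,j}&\le n_j+2n_jh(k_a)\Pb'(A_a)\le Cn_j\log K.\label{eq:trial2}
\end{align}
Furthermore, with $\gamma=\Delta_a/2+\eps_j$,
\begin{equation}\label{eq:cases}
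  \E'N_{a,j}\le
  \begin{cases}
    C\gamma^{-2}\big(\log_2r_j+\log_2\log_2(8\gamma/\eps_j)\big)&\text{if $a$ is far,}\\
    Cn_j\log r_j&\text{if $a$ is low,}\\
    n_j+4n_jh(k_a)\Pb'(a\in\mathcal S_j)&\text{if $a$ is high.}
  \end{cases}
\end{equation}
Finally, if $a$ is high and $b$ was audited accurately earlier in the sweep, then
\begin{equation}\label{eq:separated}
  \Delta_b>\Delta_a+\eps_j/4 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\beta$ be the number of coin tosses made to decide on an interruption. Each toss succeeds with
probability $1/h(k_a)$, and at most one succeeds, so $\Pb'(A_a)=\E'\beta/h(k_a)$. The expected
number of pulls in the audit is therefore $n_j\E'\beta$. The test uses at most
$\min(\tau,n_j(\beta+1))$ pulls, and $n_j\beta\le\tau\ind{\tau>n_j}$. This
proves~\eqref{eq:trial1} and~\eqref{eq:trial2}.

A far arm has $\theta-\mu_a\ge\gamma$ by~\eqref{eq:m}, and a low arm has $\theta-\mu_a\ge\eps_j/2$.
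The first two cases of~\eqref{eq:cases} follow from~\eqref{eq:trial1} and
Proposition~\ref{prop:test}(ii). For a high arm, Lemma~\ref{lem:audit} gives
$\Pb'(a\in\mathcal S_j)\ge\Pb'(A_a)/2$, and we apply~\eqref{eq:trial2}. After an accurate audit of
$b$ we have $m\ge\mu_b-\eps_j/4$, which gives~\eqref{eq:separated}.
\end{proof}

\subsection{Inequalities for a sequence of sweeps}

Call the schedule $(r_1,\dots,r_J)$ \emph{regular} if $r\le2J^{1/4}$ and if, for every $z\ge1$, at
most $z^4+1$ of the ratios are smaller than $z$. By~\eqref{eq:rho}, both $(\rho_1,\dots,\rho_J)$
and~\eqref{eq:reversed} are regular. For a regular schedule we have
$\log_2(1/\eps_j)\le J\log_2r$, so Proposition~\ref{prop:test}(ii) and~\eqref{eq:trial1} show that
a far arm with $\Delta_a>0$ satisfies
\begin{equation}\label{eq:far}
  \E'N_{a,j}\le2(\E'\tau^2)^{1/2}\le\frac{C\log(2J)}{\Delta_a^2}.
\end{equation}

\begin{lemma}\label{lem:gap}
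For a regular schedule and $d\ge0$, the expected regret due to the arms with $\Delta_a>d$ during
the $J$ sweeps is at most $CJ\log(2J)\sum_{a:\Delta_a>d}1/\Delta_a$.
\end{lemma}

\begin{proof}
In this proof, all sums over arms are restricted to those with gap larger than $d$. Fix a sweep
$j$. The delicate term is the factor $h(k_a)$ for high arms, which can be of order $\log K$. We
charge it to the arms whose audits made $k_a$ large.

Let $V$ be the number of inaccurate audits in the trials of the sweep. For a high arm $a$, the
index $k_a$ counts the opening audit, the audits of earlier trials and the audit of $a$ itself.
By~\eqref{eq:separated},
\begin{equation*}
  k_a\le2+V+\#\{b:\ A_b\text{ holds and }\Delta_b>\Delta_a\}.
\end{equation*}
Put $u_a=1+4\Delta_a/\eps_j$. By~\eqref{eq:separated} again, the numbers $u_a\ge1$ with
$a\in\mathcal S_j$ are more than $1$ apart, so $\sum_{a\in\mathcal S_j}u_a^{-2}\le2$. We also have
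\begin{equation*}
  h(k_a)\le C\log(1+k_a)\le C\big(2\log u_a+k_a/u_a^2\big).
\end{equation*}
Since high arms are not far, these three inequalities give
\begin{equation}\label{eq:charge}
  \sum_{a\in\mathcal S_j}\Delta_ah(k_a)
  \le C\sum_a\Delta_a(1+V+\log u_a)\ind{G_j>\Delta_a/2}+C\sum_b\Delta_b\ind{A_b}.
\end{equation}
Lemma~\ref{lem:audit} gives $\E[V\mid G_j]\le1/2$. Moreover $n_j\ind{A_b}\le\min(N_{b,j},n_j)$, so
by~\eqref{eq:far},
\begin{equation*}
  n_j\Pb(A_b)\le\frac{C\log(2J)}{\Delta_b^2}+n_j\Pb(G_j>\Delta_b/2).
\end{equation*}
The opening audit has $64n_j$ pulls, and it can concern a suboptimal arm $a$ only if
$G_j>\Delta_a/2$. We now use~\eqref{eq:far} for far arms, \eqref{eq:cases} for low and high arms,
and~\eqref{eq:charge}. The expected regret under consideration in sweep $j$ is at most
\begin{equation*}
  C\sum_a\bigg(\frac{\log(2J)}{\Delta_a}
  +\Delta_a\,n_j\log\Big(r+\frac{\Delta_a}{2\eps_j}\Big)\Pb(G_j>\Delta_a/2)\bigg).
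\end{equation*}
We sum over $j$, apply~\eqref{eq:sum} with $x=\Delta_a/2$, and use $r^3\le8J$.
\end{proof}

\begin{lemma}\label{lem:asymp}
Let $\mu^*<1$, $\Delta_a>0$ and $0<\kappa<\Kinf(\nu_a,\mu^*)$. There is a constant $C'$, depending
only on the instance and on $\kappa$, such that for every regular schedule the expected number of
pulls of $a$ during the $J$ sweeps is at most $(\log n_J)/\kappa+C'J^{3/4}$.
\end{lemma}

\begin{proof}
Take $x$ and $r^\circ$ from Proposition~\ref{prop:test}(iii). By~\eqref{eq:trial2}
and~\eqref{eq:sum}, the sweeps in which $G_j>x$ contribute, opening audits included, at most
\begin{equation*}
  C\log K\sum_{j=1}^Jn_j\Pb(G_j>x)\le\frac{CJ^{3/4}\log K}{x^2}.
\end{equation*}
Suppose now that $G_j\le x$. Then $a$ is not the initial champion of the sweep, it is far, and its
threshold is at least $\mu^*-x+\eps_j$. At most $(r^\circ)^4+1$ sweeps have $r_j<r^\circ$, and each
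of them contributes at most $C\log(2J)/\Delta_a^2$. In the other sweeps, \eqref{eq:trial1},
Proposition~\ref{prop:test}(iii) and~\eqref{eq:far} give
\begin{equation*}
  \E'N_{a,j}\le\E'\tau+\frac{\E'\tau^2}{n_j}
  \le\frac{2\log r_j}{\kappa}+\frac{C\log^2(2J)}{\Delta_a^4\,n_j}.
\end{equation*}
The claim follows from $\sum_j2\log r_j=\log n_J$ and $\sum_j1/n_j\le1$.
\end{proof}

\begin{lemma}\label{lem:minimax}
For every schedule, the expected regret of sweep $j$ is at most $CKr_j^2/\eps_j$.
\end{lemma}

\begin{proof}
We use~\eqref{eq:cases} and Lemma~\ref{lem:champion}. The opening audit costs
$64n_j\E D_{j-1}\le Cr_j/\eps_j$. A far arm has $\Delta_a\le2\gamma$ and $\gamma\ge\eps_j$. As
$z^{-1}\log_2\log_2(8z)$ is bounded for $z\ge1$, such an arm costs at most $C(\log r_j)/\eps_j$.
Every other arm has $\Delta_a<2G_j$. Thus the low arms, together with the term $n_j$ of the high
arms, cost at most $CKn_j(\log r_j)\E G_j\le CKr_j^2/\eps_j$.

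The arms of $\mathcal S_j$ have gaps in $[0,G_j)$ that are more than $\eps_j/4$ apart, so there are
at most $1+4G_j/\eps_j$ of them. The remaining term is therefore at most
\begin{equation*}
  4n_jh(K+1)\,\E\big[G_j(1+4G_j/\eps_j)\big]\le\frac{Cr_j^2\log K}{\eps_j}.\qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Theorem~\ref{th:anytime}}\label{sec:proof-anytime}

Let $J$ be the first index with $n_J\ge T$. Sweep $J$ lasts at least $n_J$ rounds, so the first $T$
rounds are contained in the first $J$ sweeps. We have
$((J-1)!)^{1/2}\le(\rho_1\cdots\rho_{J-1})^2\le4T$ and $n_J\le\rho_J^2T$. Hence
\begin{equation}\label{eq:J}
  J\log(2J)\le C\log T\qquad\text{and}\qquad\log n_J\le\log T+C\log(2J).
\end{equation}
The arms with $\Delta_a\le d$ cost at most $Td$, so Lemma~\ref{lem:gap} gives~\eqref{eq:main}.
Lemma~\ref{lem:asymp} and~\eqref{eq:J} give $\limsup_T\E[N_a(T)]/\log T\le1/\kappa$ for every
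$\kappa<\Kinf(\nu_a,\mu^*)$, which is~\eqref{eq:asymp}.

It remains to check Definition~\ref{def:space}. The policy stores $j$, $\log_2(1/\eps_j)$, $c$,
$a$, $k$, $m$, a pull counter, a sum of rounded rewards, $\lambda$ and $W$. If sweep $j$ starts
within $T$ rounds, then $n_{j-1}\le T$, so $1/\eps_j$ is polynomial in $T$. The value $m$ is a
fraction whose denominator is at most $8n_jh(K+1)/\eps_j$. The sum is a multiple of $\eps_j/8$, and
$\lambda$ is a multiple of $\eta^4$. The mantissa of $W$ has $O(\log(1/\eta))$ bits. Before
rejection we have $(\eta/2)^T\le W<2/\delta$, so its exponent has $O(\log T)$ bits.

The quantities $\rho_j$, $\eta$, $b_i$ and $h(k)$ are obtained from binary lengths, and
Line~\ref{line:lil} of Algorithm~\ref{alg:test} is checked by a sign test and a squaring. Every
trial that is started makes at least one pull. Thus only $O(1)$ operations separate two consecutive
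pulls. \qed

\subsection{Proof of Theorem~\ref{th:horizon}}\label{sec:proof-horizon}

The space and time bounds are checked as above, with $O(1)$ further words for $\bar m$, $Q$ and the
schedule. If $T\le K$, pulling distinct arms gives $R_T\le\min(H,T)$, which suffices. Assume now
$T>K$. The schedule~\eqref{eq:reversed} is regular. It satisfies~\eqref{eq:J}, because
$(\rho_1\cdots\rho_{J-1})^2<n_J<4T/K$.

\paragraph{The policy \textsc{Commit}.}
By Lemma~\ref{lem:gap}, the $J$ sweeps cost at most $CH\log T$. Since $r_j\le2(J+1-j)^{1/4}$ and
$\eps_j\ge2^{J-j}\eps_J$, Lemma~\ref{lem:minimax} shows that they also cost at most
\begin{equation*}
  \frac{CK}{\eps_J}\sum_{i\ge0}\sqrt{i+1}\;2^{-i}\le C\sqrt{KT}.
\end{equation*}
The variable $D_J$ is zero or a positive gap, so $D_J\le HD_J^2$. Lemma~\ref{lem:champion} then
gives
\begin{equation}\label{eq:DJ}
  n_J\,\E D_J\le C\min\big\{H,\sqrt{T/K}\big\}.
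\end{equation}
The final phase has at most $T\le Kn_J$ rounds. Hence the regret of \textsc{Commit} over $T$ rounds
is at most
\begin{equation}\label{eq:commit}
  C\min\big\{(\log T+K)H,\ \sqrt{KT}\big\}.
\end{equation}
This proves the finite-time bound when $K\le\log T$. For a fixed instance, this case applies for
all large $T$. The final phase pulls a suboptimal arm $a$ at most
$T\,\Pb(D_J\ge\Delta_a)\le CK/\Delta_a^2$ times on average, so Lemma~\ref{lem:asymp}
and~\eqref{eq:J} give~\eqref{eq:asymp}.

\paragraph{The case $\log T<K<T$.}
We show that each of Lines~\ref{line:stage1}, \ref{line:stage2} and~\ref{line:stage3} of
Algorithm~\ref{alg:horizon} costs at most $C\min\{H\log T,\sqrt{KT}\}$. We let the first run to
completion and allow $T$ rounds to each of the other two, which can only increase the regret.

For Line~\ref{line:stage1}, the sweeps have been treated above. The last audit costs
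$h(K)n_J\E D_J$, which is small enough by~\eqref{eq:DJ}. Lemmas~\ref{lem:audit}
and~\ref{lem:champion} also give
\begin{equation}\label{eq:mbar}
  \Pb(\bar m>\mu^*)\le\frac1K\qquad\text{and}\qquad\E(\mu^*-\bar m)_+\le C\eps_J .
\end{equation}

For Line~\ref{line:stage2}, let $a_i$ and $X_i$, $i\le T$, be the arms and rewards of the anytime
policy when it is not abandoned. Put $\Theta=K/\eps_J\in[\sqrt{KT},2\sqrt{KT}]$, and let $\sigma$
be the first time at which $Q\ge\Theta$, or $T$ if there is none. The cost of this line is at most
$CH\log T$ by Theorem~\ref{th:anytime}. By optional stopping and~\eqref{eq:mbar}, it also equals
\begin{equation*}
  \E\sum_{i\le\sigma}(\mu^*-X_i)\le\Theta+1+T\,\E(\mu^*-\bar m)_++\frac{T\eps_J}8\le C\sqrt{KT}.
\end{equation*}

Line~\ref{line:stage3} costs at most $C\sqrt{KT}$ by~\eqref{eq:commit}. It is reached only if one
of the following events occurs:
\begin{equation*}
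  E_1=\Big\{\sum_{i\le T}\Delta_{a_i}\ge\frac\Theta2\Big\},\qquad
  E_2=\{\bar m>\mu^*\}\cup\Big\{\max_{s\le T}\sum_{i\le s}(\mu_{a_i}-X_i)\ge\frac\Theta2\Big\}.
\end{equation*}
Markov's inequality and Theorem~\ref{th:anytime} give $\Pb(E_1)\le CH\log T/\sqrt{KT}$. The sum in
$E_2$ is a martingale with variance at most $T/4$, so Kolmogorov's inequality and~\eqref{eq:mbar}
give $\Pb(E_2)\le2/K$. As \textsc{Commit} is restarted on new rewards, \eqref{eq:commit} bounds the
cost of this line by
\begin{equation*}
  C\sqrt{KT}\,\Pb(E_1)+C(\log T+K)H\,\Pb(E_2)\le CH\log T .
\end{equation*}
This completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:memory}}\label{sec:proof-memory}

Let $g=1/(8M)$. In instance $+$, arms $1$ and $2$ are Bernoulli with means $(1+g)/2$ and $(1-g)/2$.
In instance $-$, they are exchanged. The other arms always give $0$. In each instance the state of
the policy is a Markov chain. We modify this chain by sending it back to the initial state with
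probability $\alpha=3/T$ at every step. The two modified chains have the same reachable states and
are irreducible on them. Their stationary laws are
\begin{equation*}
  \pi^\pm=\sum_{t\ge1}\alpha(1-\alpha)^{t-1}\pi_t^\pm,
\end{equation*}
where $\pi_t^\pm$ is the law of the state at round $t$ in the original chain.

Corresponding transition probabilities of the two chains differ by a factor of at most
$(1+g)/(1-g)$. By the Markov chain tree theorem \cite{tree}, the stationary probability of a state
is proportional to the sum, over the spanning trees directed towards it, of the products of the
transition probabilities along the edges. Each tree has fewer than $M$ edges, so
\begin{equation*}
  \pi^+\le\Big(\frac{1+g}{1-g}\Big)^{2M}\pi^-\le2\pi^-.
\end{equation*}
Let $F$ be the set of states that pull arm $1$. Then $\pi^+(F^c)+\pi^-(F)\ge1/2$. In one of the two
instances, the stationary probability of pulling a suboptimal arm is thus at least $1/4$. The
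rounds after $T$ carry weight at most $e^{-3}$ in $\pi^\pm$. Hence the expected number of
suboptimal pulls in the first $T$ rounds is at least $(1/4-e^{-3})/\alpha\ge T/15$. Each of them
costs at least $g$, so $R_T\ge T/(120M)$. \qed

\end{document}
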